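# Exact Decisions from Private Beliefs: Which Rules a Network of Centers Can Reproduce

Claude

*Autonomous unpublished manuscript*

## Abstract

Institutions that exchange privatized beliefs reach a random decision, whose distribution is usually an accident of the privacy noise. We ask which decision rules $n$ centers can reproduce *exactly* when their entire communication must be $\varepsilon$-differentially private. For rules based on the average log-likelihood, the answer is the rules that are analytic in a complex strip, and we determine the critical width of the strip. The converse holds for all interactive protocols. For Bayesian beliefs, exact draws from the pooled posterior at temperature $\tau$ become possible at $\tau=(\kappa_\varepsilon+o(1))\,n\Delta$. Here $\Delta$ is the sensitivity and $\kappa_\varepsilon$ is explicit, with $\varepsilon\kappa_\varepsilon\to0.397\ldots$ as $\varepsilon\to0$. The threshold is linear in $n$, although the accumulated noise is only of order $\sqrt n$. It does not depend on the number of draws $K$ or the number of hypotheses $m$ when $K^3m^2=o(n)$. Below the threshold we find the optimal error exponent, which stays bounded until the error becomes exactly zero. The optimal protocol adds a single noisy angle per center to the usual Laplace release.

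## 1. Introduction

A trusted curator who holds all patient records can make privacy noise serve a statistical purpose. A draw from a tempered posterior is already differentially private (McSherry and Talwar 2007, Dimitrakakis et al. 2014, Wang et al. 2015), so the randomness that protects the patients also expresses the uncertainty about the hypothesis.

Multicenter studies often have no such curator. In the framework of Papachristou and Rahimian (2024), each center perturbs its log-likelihoods and the network runs log-linear belief updates until it settles on one hypothesis. This is repeated for $K$ rounds. Their arithmetic-mean (AM) estimator averages the final beliefs, so it reports how often each hypothesis won. These frequencies are treated as a belief, but their meaning depends on the noise. One would like them to be frequencies of draws from the log-linear pool of the *true* likelihoods, which is the aggregate that motivates the updates. This leads to our question:

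> *Can a network choose its privacy noise so that its decision has exactly a prescribed distribution, such as the Bayesian one? Which distributions are attainable, and at what privacy budget?*

**Main Contributions.** We answer both questions in terms of one quantity $h_\varepsilon$, which measures how well a center can privately report an angle.

1. A rule based on the average log-likelihood can be reproduced by all large networks only if it is analytic in a strip of half-width $\Delta h_\varepsilon$. For rules bounded away from certainty, a bounded extension to any wider strip suffices (Theorem 1).
2. Exact posterior draws have a sharp threshold at temperature $(2/\pi)h_\varepsilon n\Delta$ (Theorem 2). The factor $Km$ that composition puts in the noise scale is absent from the threshold.
3. Between temperatures of order $\sqrt n$ and order $n$, we find the exponent of the smallest achievable total variation error, including its constant (Theorem 3).

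The closest earlier results concern summation and debiasing. Beimel et al. (2008) and Chan et al. (2012) show that private summation without a curator has error of order $\sqrt n$. Our converse uses their observation that independent inputs remain independent given the transcript. Fourier analysis of such conditional laws appears in McGregor et al. (2010). Summation bounds stop at the scale $\sqrt n$, whereas our obstruction is an exponentially small Fourier coefficient that persists up to the scale $n$. Calmon et al. (2025) and Hillebrand et al. (2026) construct unbiased estimators of functions of a Laplace-perturbed statistic. Exact sampling further requires the estimate to be a probability vector, and we optimize over all protocols instead of fixing the noise.

Other work implements private selection through secure computation or stronger trusted primitives (Steinke 2020, Damgård et al. 2024, Asi et al. 2026). We assume neither. Our angular noise is a circular version of the staircase mechanism of Geng and Viswanath (2016), and sampling a frequency is the device behind random Fourier features (Rahimi and Recht 2007). Theorem 1 is similar in spirit to the theorem of Nacu and Peres (2005) that fast Bernoulli factories exist precisely for analytic functions. We know of no earlier characterization of this kind under a privacy constraint.

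### 1.1. Motivating Example: Making the AM Estimator Bayesian

Let $\Theta$ be a set of $m\ge2$ hypotheses. Center $i\in[n]$ holds the log-likelihood vector $x_i=(\log\ell_i(s_i\mid\theta))_{\theta\in\Theta}$, and one patient changes each coordinate by at most $\Delta$. Write

$$\Lambda=\sum_{i=1}^n x_i,\qquad p_\theta(z)=\frac{e^{z_\theta}}{\sum_{j\in\Theta}e^{z_j}}.$$

Then $p(\Lambda/\tau)$ is the pooled posterior at temperature $\tau$ under a uniform prior. At $\tau=n$ it is the equal-weight logarithmic opinion pool.

In each round of the algorithm of Papachristou and Rahimian, center $i$ starts from the belief $p(x_i+d_i)$, where $d_i$ is noise. Each iteration multiplies the vector of log-belief ratios by $A+I$, where $A$ is the primitive, doubly stochastic network matrix. The Gumbel-max trick and Rényi's representation of exponential order statistics suggest giving the centers *unequal* noise scales (proved in Appendix A).

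**Proposition 1.** *In each round, let center $i$ use independent exponential noise with mean $\tau/i$ in every coordinate. Let center 1 also add $-\tau\log V_\theta$, with independent $V_\theta\sim\mathrm{Gamma}(n+1,1)$. As the number of iterations grows, the AM estimator converges to the empirical distribution of $K$ independent draws from $p(\Lambda/\tau)$. The exchanged beliefs are $\varepsilon$-differentially private if $\tau\ge2K(m-1)n\Delta/\varepsilon$.*

A curator needs only $\tau=2K\Delta/\varepsilon$. We will see that in large networks the factors $K$ and $m-1$ in Proposition 1 can be removed, while the factor $n$ cannot.

## 2. Exact Decision Rules for Private Distributed Inference

### 2.1. Problem Formulation

A *protocol* produces a public transcript $Y$ with almost surely finitely many messages. Each message is computed by one center from its vector $x_i\in\mathbb R^m$, its private randomness, and the preceding transcript. Public randomness is part of $Y$, and the output is a function of $Y$. Centers may speak any number of times. Public messages can be relayed, so our results apply to every connected network.

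**The Privacy Notion.** As in the source framework, privacy is calibrated to the sensitivity of the log-likelihoods.

**Definition 1.** A protocol is *$\varepsilon$-DP* if $\mathbb P[Y\in U\mid x]\le e^\varepsilon\,\mathbb P[Y\in U\mid x']$ for every event $U$, whenever $x$ and $x'$ differ at only one center $i$ and $\|x_i-x_i'\|_\infty\le\Delta$.

**The Inference Problems.** A *rule* is a continuous function $G:\mathbb R^m\to[-1,1]$. We say that $n$ centers *realize* $G$ if some $\varepsilon$-DP protocol outputs a decision $B\in\{-1,1\}$ with $\mathbb EB=G(\Lambda/n)$ for all inputs.

For Bayesian beliefs, the output is a list of $K$ hypotheses. We define

$$\delta_n(\tau)=\inf_{\varepsilon\text{-DP protocols}}\ \sup_x\ \mathrm{TV}\big(\text{law of the output},\ p(\Lambda/\tau)^{\otimes K}\big),$$

and call a protocol *exact* if its error is zero for all inputs.

### 2.2. Performance Analysis Framework

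Call a density $f$ on the circle $\mathbb R/2\pi\mathbb Z$ *$(\varepsilon,\omega)$-admissible* if $f(\phi)\le e^\varepsilon f(\phi')$ whenever $\phi$ and $\phi'$ are within distance $\omega$. Adding noise with such a density privatizes an angle of sensitivity $\omega$. Put $b=e^{-\varepsilon}$ and $a_j=\min\{a+j\omega,\pi\}$, and define

$$\rho_\varepsilon(\omega)=\max_{0\le a\le\omega}\frac{\sum_{j\ge0}b^j\sin a_j}{\sum_{j\ge0}b^ja_j},\qquad I_\varepsilon(\omega)=-\log\rho_\varepsilon(\omega),\qquad h_\varepsilon=\sup_{\omega>0}\frac{I_\varepsilon(\omega)}{\omega}.\tag{1}$$

The next two lemmas are proved in Appendix A. The first says that $\rho_\varepsilon(\omega)$ is the largest fraction of an oscillating signal that survives private additive noise.

**Lemma 1.** *Every $(\varepsilon,\omega)$-admissible density satisfies $|\int e^{\mathrm i\phi}f(\phi)\,d\phi|\le\rho_\varepsilon(\omega)$. Equality holds for the circular staircase $f\propto\sum_{j\ge0}b^j\mathbf 1\{|\phi|\le a_j\}$ with a maximizing $a$, and this density is admissible.*

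**Lemma 2.** *The function $I_\varepsilon$ is positive, continuous, nondecreasing, and constant on $[\pi,\infty)$. Moreover:*

*(a) As $\omega\to0$, $I_\varepsilon(\omega)\sim v_\varepsilon\omega^2/2$, where*
$$v_\varepsilon=\min_{0\le\gamma\le1}\frac{\sum_{j\ge0}b^j(\gamma+j)^3}{3\sum_{j\ge0}b^j(\gamma+j)}$$
*is the least variance of staircase noise at unit sensitivity. In particular, $0<h_\varepsilon<\infty$.*

*(b) As $\varepsilon'\to\varepsilon$, $I_{\varepsilon'}(\omega)/I_\varepsilon(\omega)\to1$ uniformly in $\omega$.*

*(c) We have $\varepsilon h_\varepsilon\le c_\star$ for all $\varepsilon$, and $\varepsilon h_\varepsilon\to c_\star$ as $\varepsilon\to0$, where*
$$c_\star=\max_{u>0}\ u\log\big((1+u^{-2})\tanh(\pi u/2)\big)\approx0.6236.$$

## 3. Performance and Privacy Guarantees

### 3.1. General Decision Rules

The *strip of half-width $h$* is the set $\{z\in\mathbb C^m:\|\operatorname{Im}z\|_\infty<h\}$. Our first result identifies the realizable rules (proved in Appendix D.1).

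**Theorem 1.** *Fix $m,\varepsilon,\Delta$ and a rule $G$.*

*(a) If $n$ centers realize $G$ for all large $n$, then $G$ extends holomorphically to the strip of half-width $\Delta h_\varepsilon$. The extension is bounded on every narrower strip.*

*(b) If $\sup_{\mathbb R^m}|G|<1$ and $G$ has a bounded holomorphic extension to some wider strip, then $n$ centers realize $G$ for all large $n$.*

For example, suppose a curator adds Laplace noise of a fixed scale to the average log-likelihood ratio and reports the sign. The Laplace distribution function is not analytic, so no finite budget lets all large networks reproduce this rule. The corresponding rule with Gaussian noise, multiplied by any constant in $(0,1)$, is realized by all large networks at every positive budget.

### 3.2. Bayesian Beliefs

For two hypotheses, $p_1(z)-p_2(z)=\tanh((z_1-z_2)/2)$, whose nearest poles have $\|\operatorname{Im}z\|_\infty=\pi/2$. This suggests the critical constant

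$$\kappa_\varepsilon=\frac2\pi\,h_\varepsilon .$$

Theorem 1(b) does not apply directly, because posterior probabilities can be arbitrarily close to zero. We also want to let $K$ and $m$ grow with $n$. The next two theorems handle both issues (proved in Appendix D.2). In both, $\varepsilon$ and $\Delta$ are fixed.

**Theorem 2 (Sharp Threshold).** *Suppose $K^3m^2=o(n)$.*

*(a) If $c>\kappa_\varepsilon$, then for all large $n$ an exact $\varepsilon$-DP protocol exists at every $\tau\ge cn\Delta$.*

*(b) If $c<\kappa_\varepsilon$, then for all large $n$ we have $\delta_n(\tau)>0$ at every $\tau\le cn\Delta$.*

**Theorem 3 (Error Exponents).** *Suppose $K^3m^2=o(n)$.*

*(a) If $\tau/(K^{3/2}m\sqrt n)\to\infty$ and $\tau/n\to0$, then*
$$\log\frac1{\delta_n(\tau)}\sim\frac{\pi^2\tau^2}{2v_\varepsilon n\Delta^2}.$$

*(b) For $0<c<\kappa_\varepsilon$, let $\omega_c=\inf\{\omega>0:I_\varepsilon(\omega)>\pi c\omega/2\}$. At every continuity point of the nondecreasing map $c\mapsto\omega_c$,*
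$$\lim_{n\to\infty}\frac1n\log\frac1{\delta_n(cn\Delta)}=\frac{\pi c\,\omega_c}2 .$$

The exponent in (b) never exceeds $I_\varepsilon(\pi)$. It therefore jumps from a finite value to infinity at $\kappa_\varepsilon$.

The upper bounds come from Algorithm 1. Its first step is the Laplace release of Papachristou and Rahimian, run on a small share of the budget and without normalizing. The rest of the budget pays for one coin flip that removes the bias of all $K$ rounds at once. The correction functions $e_{\theta,y}$ are constructed in Lemma 4.

> **Algorithm 1 (Private Distributed Posterior Sampling)**
>
> **Inputs:** Budgets $\varepsilon_1+\varepsilon_2=\varepsilon$, temperature $\tau$, frequency cutoff $R\in(0,\infty]$.
>
> **Procedure:**
> 1. For $k\in[K]$, each center releases $x_i$ plus independent $\mathrm{Lap}(Km\Delta/\varepsilon_1)$ noise in each coordinate. Let $y^k$ be the sum of these releases divided by $\tau$.
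> 2. Publicly draw two independent lists $\boldsymbol\theta,\boldsymbol\theta'$ from $p(y^1)\otimes\dots\otimes p(y^K)$. For any list, write $F_{\boldsymbol\theta}=\prod_k(1+e_{\theta_k,y^k})-1$.
> 3. Publicly draw a frequency $t$ with $\|t\|_1\le R$ from the reweighted Fourier transform of $F_{\boldsymbol\theta}-F_{\boldsymbol\theta'}$. Each center releases the angle $\langle t,x_i\rangle/\tau$ plus circular staircase noise. Use the sum of the angles to flip a coin $B$. Lemma 3 specifies this step.
>
> **Outputs:** Return $\boldsymbol\theta$ if $B=1$, and $\boldsymbol\theta'$ otherwise.

Theorems 2 and 3 follow from two finite-sample bounds (proved in Appendices B and C).

**Theorem 4.** *(a) For each $h\in(0,\pi/2)$ there is a constant $C_h$, depending only on $h$, with the following property. If*
$$\tau\ge\frac{C_hK^{3/2}m\sqrt n\,\Delta}{\varepsilon_1}\qquad\text{and}\qquad nI_{\varepsilon_2}(s\Delta/\tau)\le hs\quad\text{for all }0<s\le R,$$
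*then Algorithm 1 is $\varepsilon$-DP and has error at most $e^{-hR}$. For $R=\infty$ it is exact.*

*(b) For all $n,m,K,\tau$, all $\eta>0$, and all $\omega\ge\eta/\sqrt n$,*
$$2\delta_n(\tau)\ge\frac{\eta}{16\sqrt n}\cdot\frac{\tau/\Delta}{\sinh\big(\pi\tau\omega/(2\Delta)\big)}-e^{-nI_{\varepsilon+\eta}(\omega)}.$$

The threshold does not depend on centers having arbitrarily large log-likelihoods (proved in Appendix C).

**Proposition 2.** *For each $0<c<\kappa_\varepsilon$ there is $M=M(c,\varepsilon)$ such that, for all large $n$, no $\varepsilon$-DP protocol is exact at $\tau=cn\Delta$. This holds even if privacy and exactness are required only when $\max_i\|x_i\|_\infty\le M\Delta$.*

## 4. Discussion

**Managerial Insights.** *The level of aggregation matters more for exact beliefs than for estimates.* At a fixed sensitivity, moving from 84 hospitals to 16 organizations, as in the source paper's case study, reduces the standard deviation of the summed Laplace noise by a factor of about $2.3$. It reduces the temperature in Proposition 1 by a factor of $5.25$. Theorem 2 shows that no protocol escapes this linear dependence.

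*The logarithmic opinion pool has a fixed price.* By Lemma 2(c), a large network can sample the equal-weight pool exactly whenever $\varepsilon\ge0.398\,\Delta$. For fixed $m$, the same budget buys $o(n^{1/3})$ independent draws.

**Limitations and Future Work.** The lower bounds concern pure privacy and protocols calibrated to the sensitivity alone. Additional structure in a particular likelihood model could change the answer. We do not settle the behavior exactly at the threshold, and we do not claim that the condition $K^3m^2=o(n)$ is necessary. Algorithm 1 assumes real arithmetic, and we have not optimized $C_h$ or studied the cost of drawing the frequency. Proposition 1 is the simpler choice for small networks.

**Concluding Remarks.** A large private network can follow a prescribed decision rule with no error, provided the rule is analytic in a wide enough strip. The required width is set by the accuracy with which one center can report one angle.

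## References

Asi H, Feldman V, Nelson J, Nguyen HL, Talwar K, Zhou S (2026) Complexity of differentially private selection via federated APIs. arXiv:2610.38789.

Beimel A, Nissim K, Omri E (2008) Distributed private data analysis: Simultaneously solving how and what. *CRYPTO*.

Calmon F, Du E, Dwork C, Finley B, Franguridi G (2025) Debiasing functions of private statistics in postprocessing. arXiv:2502.13314.

Chan THH, Shi E, Song D (2012) Optimal lower bound for differentially private multi-party aggregation. *ESA*.

Damgård I, Keller H, Nelson B, Orlandi C, Pagh R (2024) Differentially private selection from secure distributed computing. *The Web Conference*. arXiv:2306.04564.

Dimitrakakis C, Nelson B, Mitrokotsa A, Rubinstein B (2014) Robust and private Bayesian inference. *ALT*.

Geng Q, Viswanath P (2016) The optimal noise-adding mechanism in differential privacy. *IEEE Trans. Inform. Theory* 62(2).

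Hillebrand Q, Imola J, Pagh R, Sejer S (2026) Privacy by postprocessing the discrete Laplace mechanism. arXiv:2605.06502.

McGregor A, Mironov I, Pitassi T, Reingold O, Talwar K, Vadhan S (2010) The limits of two-party differential privacy. *FOCS*.

McSherry F, Talwar K (2007) Mechanism design via differential privacy. *FOCS*.

Nacu Ş, Peres Y (2005) Fast simulation of new coins from old. *Ann. Appl. Probab.* 15(1A).

Papachristou M, Rahimian MA (2024) Differentially private distributed inference for multicenter clinical studies. arXiv:2402.08156.

Rahimi A, Recht B (2007) Random features for large-scale kernel machines. *NeurIPS*.

Steinke T (2020) Multi-central differential privacy. arXiv:2009.05401.

Wang YX, Fienberg S, Smola A (2015) Privacy for free: Posterior sampling and stochastic gradient Monte Carlo. *ICML*.

---

# Appendix

Appendix A analyzes the noise distributions, Appendix B the algorithm, and Appendix C the converse. Appendix D derives the asymptotic theorems. By rescaling the inputs and $\tau$, we take $\Delta=1$ throughout.

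## A. Proofs for the Noise Distributions

### A.1. Proof of Proposition 1

In each coordinate, the total noise divided by $\tau$ is $N=\sum_iE_i/i-\log V$, with standard exponential $E_i$. For $s>-1$,
$$\mathbb Ee^{-sN}=\frac{\Gamma(n+1+s)}{\Gamma(n+1)}\prod_{i=1}^n\frac i{i+s}=\Gamma(1+s),$$
so $N$ is standard Gumbel. By the Gumbel-max identity, the almost surely unique maximizer of $\Lambda+\sum_id_i$ has law $p(\Lambda/\tau)$. Since $((A+I)/2)^t\to\mathbf 1\mathbf 1^{\mathsf T}/n$, every center's belief converges to the point mass at this maximizer.

The initial belief of center $i$ reveals $x_i+d_i$ only modulo constant vectors. On that quotient, the exponential noise has density proportional to
$$\exp\Big(-\frac i\tau\max_{j}\sum_{\theta}(d_\theta-d_j)\Big).$$
A shift of sup-norm at most 1 changes the exponent by at most $2(m-1)n/\tau$. The Gamma term and all later updates are post-processing. Composition over the $K$ rounds completes the proof. ∎

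### A.2. Proof of Lemma 1

If $\phi$ and $\phi'$ are within distance $\omega$, then $\mathbf 1\{|\phi|\le a_j\}\le\mathbf 1\{|\phi'|\le a_{j+1}\}$. Hence the staircase is admissible. Its Fourier coefficient is the ratio in (1).

Now let $f$ be any admissible density. It is bounded above and below by positive constants. Write $\rho=\rho_\varepsilon(\omega)\in(0,1)$. After a rotation, it suffices to prove $\int f(\phi)(\cos\phi-\rho)\,d\phi\le0$.

Let $2l(u)$ be the measure of $\{f>u\}$. The set $\{f>bu\}$ contains the $\omega$-neighborhood of $\{f>u\}$, so
$$l(bu)\ge\min\{l(u)+\omega,\pi\}\quad\text{whenever }l(u)>0.\tag{2}$$
Put $Q(l)=\sin l-\rho l$ on $[0,\pi]$, and extend $Q$ continuously by constants outside this interval. Among sets of a given measure, the arc centered at zero maximizes the integral of the cosine. The layer-cake formula therefore gives
$$\int f(\phi)(\cos\phi-\rho)\,d\phi\le2\int_0^\infty Q(l(u))\,du=2\int_b^1\sum_{j\in\mathbb Z}b^jQ(l(b^ju))\,du.$$

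Fix $u$. In the sequence $l(b^ju)$, replace the zeros by sufficiently negative numbers and the values $\pi$ by sufficiently large numbers. By (2), this gives a sequence $(l_j)$ with $l_{j+1}\ge l_j+\omega$ and the same values of $Q$.

The function $Q$ is nondecreasing up to $\phi_0=\arccos\rho$ and nonincreasing afterward. Let $r$ be the last index with $l_r\le\phi_0$, and set
$$l_j'=\max\{l_r,\phi_0-\omega\}+(j-r)\omega.$$
Then $l_j\le l_j'\le\phi_0$ for $j\le r$, and $\phi_0\le l_j'\le l_j$ for $j>r$. Thus $Q(l_j)\le Q(l_j')$ for every $j$.

Let $a\in[0,\omega)$ be the least nonnegative term of $(l_j')$. Then $\sum_jb^jQ(l_j')$ is a positive multiple of $\sum_{j\ge0}b^j(\sin a_j-\rho a_j)$, which is nonpositive by (1). ∎

### A.3. Proof of Lemma 2

Positivity and continuity follow from (1). Monotonicity, and constancy on $[\pi,\infty)$, follow from Lemma 1. For the remaining claims we use
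$$1-\rho_\varepsilon(\omega)=\min_{0\le a\le\omega}\frac{\sum_jb^j(a_j-\sin a_j)}{\sum_jb^ja_j}.\tag{3}$$

**(a)** Set $a=\gamma\omega$. We have $0\le s-\sin s\le s^3/6$, with asymptotic equality at zero. By dominated convergence, uniformly in $\gamma$, we get $1-\rho_\varepsilon(\omega)\sim v_\varepsilon\omega^2/2$.

**(b)** For $j\ge1$ we have $a_1\le a_j\le ja_1$, and $(s-\sin s)/s^3$ decreases on $(0,\pi]$. Each series in (3) therefore has the form $\sum_jb^jc_j$, with nonnegative terms and $c_j\le j^3c_1$ for $j\ge1$. Its logarithmic derivative in $\varepsilon$ is at most $\sum_{j\ge1}j^4b^{j-1}$ in absolute value, regardless of $a$ and $\omega$. Hence $(1-\rho_{\varepsilon'})/(1-\rho_\varepsilon)\to1$ uniformly. Since $\rho_\varepsilon(\omega)\ge\rho_\varepsilon(\pi)>0$, the same holds for $I_{\varepsilon'}/I_\varepsilon$.

**(c)** Put $u=\varepsilon/\omega$. The density proportional to $e^{-u|\phi|}$ on $[-\pi,\pi]$ is admissible, and its Fourier coefficient is
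$$r(u)=\frac{u^2}{1+u^2}\coth\frac{\pi u}2.$$
Thus $\rho_\varepsilon(\omega)\ge r(u)$, which gives $\varepsilon h_\varepsilon\le c_\star$. Every normalized staircase is within a factor $e^{2\varepsilon}$ of this density. So $\rho_\varepsilon(\varepsilon/u)\to r(u)$ for each fixed $u$, which gives the limit. ∎

## B. Analysis of the Algorithm

For $F(z)=\int e^{\mathrm i\langle t,z\rangle}\mu(dt)$, with $\mu$ a complex measure, define
$$\|F\|_h=\int e^{h\|t\|_1}|\mu|(dt).$$
This norm is submultiplicative. A function of one coordinate keeps its norm when viewed as a function on $\mathbb R^m$.

We will use one standard estimate. Let $H>h$, and let $r$ be holomorphic near the closed strip of half-width $H$. If the first inequality below holds on that strip for some real $y$, then so does the second:
$$|r(z)|\le\gamma\,e^{-|\operatorname{Re}z-y|^2/2}\quad\Longrightarrow\quad\|r\|_h\le C\gamma.\tag{4}$$
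Here $C$ depends only on $h$, $H$, and the dimension. Indeed, shifting the Fourier integral by $-\mathrm iH\operatorname{sign}(t)$ bounds the transform by a constant times $\gamma e^{-H\|t\|_1}$.

### B.1. A Private Coin

**Lemma 3.** *Let $F$ be real-valued with $\|F\|_h\le1$, and suppose $nI_{\varepsilon_2}(s/\tau)\le hs$ for $0<s\le R$. There is an $\varepsilon_2$-DP protocol, with one angle per center, whose output $B\in\{-1,1\}$ satisfies $|\mathbb EB-F(\Lambda/\tau)|\le e^{-hR}$.*

*Proof.* Write $\mu(dt)=e^{\mathrm i\alpha(t)}|\mu|(dt)$ and $\omega_t=\|t\|_1/\tau$. At $t=0$ we use no noise and set $\rho_{\varepsilon_2}(0)=1$. By assumption, the measure
$$\mathbf 1\{\|t\|_1\le R\}\,\rho_{\varepsilon_2}(\omega_t)^{-n}\,|\mu|(dt)$$
has mass at most one. Draw $t$ publicly from it, and with the remaining probability output a fair sign.

Given $t$, center $i$ releases $\phi_i=\langle t,x_i\rangle/\tau+N_i$ modulo $2\pi$, where $N_i$ has the optimal $(\varepsilon_2,\omega_t)$-staircase density. The angle has sensitivity $\omega_t$, so the release is $\varepsilon_2$-DP. Output a sign with mean $\cos(\alpha(t)+\sum_i\phi_i)$. Since $\mathbb Ee^{\mathrm iN_i}=\rho_{\varepsilon_2}(\omega_t)$,
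$$\mathbb EB=\operatorname{Re}\int_{\|t\|_1\le R}e^{\mathrm i\langle t,\Lambda/\tau\rangle}\mu(dt).$$
The omitted frequencies have $|\mu|$-mass at most $e^{-hR}$. ∎

### B.2. A Relative Bias Correction That Does Not Depend on $m$

**Lemma 4.** *For each $h\in(0,\pi/2)$ there are $C,\sigma_0>0$, depending only on $h$, with the following property. Let $\xi\in\mathbb R^m$ have independent coordinates, each a sum of $n$ i.i.d. centered Laplace variables with total variance $\sigma^2\le\sigma_0^2$. There are real functions $g_{\theta,y}(z)=p_\theta(y)(1+e_{\theta,y}(z))$ such that, for all $\theta,y,z$,*
$$\sum_\theta g_{\theta,y}(z)=1,\qquad\mathbb E\,g_{\theta,z+\xi}(z)=p_\theta(z),\qquad\|e_{\theta,y}\|_h\le C\sigma^2.$$

*Proof.* **Construction.** Let $w(u)=e^{-u^2}/\mathbb Ee^{-\xi_1^2}$. For real numbers $y,z$, define a finite signed measure $\nu_{y,z}$ by
$$\int f\,d\nu_{y,z}=f(y)+w(z-y)\big[f(z)-\mathbb Ef(z+\xi_1)\big].\tag{5}$$
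It has total mass one. Its average over $y=z+\xi_1$ is the point mass at $z$. For vectors $y,z$, set
$$g_{\theta,y}(z)=\int p_\theta\;d\Big(\bigotimes_j\nu_{y_j,z_j}\Big).$$
The first two claims follow from these properties and the independence of the coordinates.

**One coordinate.** Fix $H\in(h,\pi/2)$, and let $\chi(u)=e^u(1+e^u)^{-3}$, so that $|(\log\chi)'|\le2$. Let $f(\zeta)$ be either $e^{-e^\zeta}$ or $e^{\zeta-e^\zeta}$. Then $f''$ is $e^{-e^\zeta}$ times a polynomial in $e^\zeta$ with no constant term. For $|\operatorname{Im}\zeta|\le H$ we have $|e^{-e^\zeta}|\le\exp(-e^{\operatorname{Re}\zeta}\cos H)$, and therefore $|f''(\zeta)|\le C\chi(\operatorname{Re}\zeta)$.

For $\sigma\le1/4$ we have $\mathbb E\xi_1^4\le6\sigma^4$, $\mathbb Ee^{4|\xi_1|}\le4$, and $\mathbb Ee^{-\xi_1^2}\ge1/2$. Taylor's formula, $\mathbb E\xi_1=0$, and Cauchy–Schwarz give
$$|f(\zeta)-\mathbb Ef(\zeta+\xi_1)|\le C\chi(\operatorname{Re}\zeta)\,\mathbb E\big[\xi_1^2e^{2|\xi_1|}\big]\le C'\sigma^2\chi(y)\,e^{2|\operatorname{Re}\zeta-y|}.$$
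Apply (4) in one dimension. The second term of (5), as a function of $z$, has norm at most $\gamma\chi(y)$, where $\gamma=C''\sigma^2$. By translation invariance, the bound for $f(\cdot+s)$ is $\gamma\chi(y+s)$.

**All coordinates.** Fix $y$ and $\theta$, and put $Z=\sum_je^{y_j}$. Take $f_\theta(u)=e^{u-e^u}$, and $f_j(u)=e^{-e^u}$ for $j\ne\theta$. Then
$$p_\theta(u)=\int_0^\infty\prod_jf_j\Big(u_j+\log\frac\lambda Z\Big)\frac{d\lambda}\lambda.$$
Write $s_j=\lambda p_j(y)$, so that $\sum_js_j=\lambda$. Integrating the $j$th factor against $\nu_{y_j,z_j}$ gives its value at $y_j$, plus a function of norm at most $\gamma s_j(1+s_j)^{-3}$. Expanding the product, using submultiplicativity, and dividing by $p_\theta(y)$, we obtain
$$\|e_{\theta,y}\|_h\le\Phi(\gamma):=\int_0^\infty\Big(e^{-s_\theta}+\frac\gamma{(1+s_\theta)^3}\Big)\prod_{j\ne\theta}\Big(e^{-s_j}+\frac{\gamma s_j}{(1+s_j)^3}\Big)d\lambda-1.$$

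Both $e^{-s}$ and $(1+s)^{-3}$ are at most $(1+s/3)^{-3}$. At $\gamma=1/3$, the integrand is therefore at most
$$\frac43\prod_j(1+s_j/3)^{-2}\le\frac43(1+\lambda/3)^{-2},$$
so $\Phi(1/3)\le3$. Since $\Phi$ is a polynomial with nonnegative coefficients and $\Phi(0)=0$, we conclude that $\Phi(\gamma)\le9\gamma$ for $\gamma\le1/3$. ∎

### B.3. Proof of Theorem 4(a)

Let $z=\Lambda/\tau$. The vectors $y^k-z$ are independent copies of the vector $\xi$ in Lemma 4, with
$$\sigma^2=\frac{2nK^2m^2}{\varepsilon_1^2\tau^2}\le\frac2{C_h^2K}.$$
For large enough $C_h$, the lemma gives $\|e_{\theta,y}\|_h\le1/(3K)$ for all $\theta$ and $y$. Hence $\|F_{\boldsymbol\theta}\|_h\le e^{1/3}-1<1/2$, and Lemma 3 applies to $F_{\boldsymbol\theta}-F_{\boldsymbol\theta'}$.

Suppose first that the coin has exactly the mean $F_{\boldsymbol\theta}(z)-F_{\boldsymbol\theta'}(z)$. Condition on $y^1,\dots,y^K$, and write $P_{\boldsymbol\theta}=\prod_kp_{\theta_k}(y^k)$. The first identity of Lemma 4 gives $\sum_{\boldsymbol\theta}P_{\boldsymbol\theta}F_{\boldsymbol\theta}=0$. A list can be returned as either candidate, so its probability is
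$$2\sum_{\boldsymbol\theta'}P_{\boldsymbol\theta}P_{\boldsymbol\theta'}\frac{1+F_{\boldsymbol\theta}(z)-F_{\boldsymbol\theta'}(z)}2=P_{\boldsymbol\theta}\big(1+F_{\boldsymbol\theta}(z)\big)=\prod_kg_{\theta_k,y^k}(z).$$
By independence of the rounds, its expectation is $\prod_kp_{\theta_k}(z)$. Using the actual coin changes the output law by at most $e^{-hR}$ in total variation.

Step 1 is $\varepsilon_1$-DP by the Laplace mechanism, and Step 3 is $\varepsilon_2$-DP for every preceding transcript. Adaptive composition gives $\varepsilon$-DP. ∎

## C. Proofs of the Converse Bounds

### C.1. Decay of Fourier Coefficients

**Lemma 5.** *Fix vectors $x_i^0$ and $v$ with $\|v\|_\infty\le1$. Run an $\varepsilon$-DP protocol on $x_i=x_i^0+L_iv$, where the $L_i$ are independent with density $(\eta/2)e^{-\eta|s|}$. Let $S=\sum_iL_i$. For every function $B$ of the transcript with $|B|\le1$, every $\omega>0$, and every $M_0\in(0,\infty]$,*
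$$\Big|\mathbb E\big[Be^{\mathrm i\omega S}\,\mathbf 1\{\max_i|L_i|\le M_0\}\big]\Big|\le\big(\rho_{\varepsilon+\eta}(\omega)+e^{-\eta M_0}\big)^n.$$

*Proof.* The pairs consisting of $L_i$ and the private randomness of center $i$ are initially independent. Given the past, each message is a function of just one pair, so conditioning on it preserves independence. Hence the $L_i$ are independent given $Y$.

For $|s|\le1$, Definition 1 and the form of the Laplace density give
$$\mathbb P[L_i\in D,\ Y\in U]\le e^{\varepsilon+\eta}\,\mathbb P[L_i\in D+s,\ Y\in U].$$
Apply this to rational $s$ and to half-open intervals $D$ with rational endpoints. It follows that, almost surely, the conditional law $\nu$ of $L_i$ satisfies $\nu\le e^{\varepsilon+\eta}\nu(\cdot+s)$ for all rational $|s|\le1$.

Push $\nu$ to the circle by $u\mapsto\omega u$ and convolve with a Poisson kernel. The resulting density is continuous, hence $(\varepsilon+\eta,\omega)$-admissible. Applying Lemma 1 and letting the kernel concentrate gives $|\mathbb E[e^{\mathrm i\omega L_i}\mid Y]|\le\rho:=\rho_{\varepsilon+\eta}(\omega)$. Consequently,
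$$\big|\mathbb E[e^{\mathrm i\omega L_i}\mathbf 1\{|L_i|\le M_0\}\mid Y]\big|\le\mathbb E\big[\rho+\mathbf 1\{|L_i|>M_0\}\,\big|\,Y\big].$$
Multiply over $i$, use conditional independence on both sides, and take expectations. ∎

### C.2. Proof of Theorem 4(b)

Split $\Theta$ into $\Theta_0$ and $\Theta_1$, of sizes $m_0=\lfloor m/2\rfloor$ and $m_1=\lceil m/2\rceil$. Set
$$x_i(\theta)=L_i+\frac\tau n\log\frac{m_1}{m_0}\ \text{ on }\Theta_0,\qquad x_i(\theta)=-L_i\ \text{ on }\Theta_1.\tag{6}$$
Let $B=1$ if the first output lies in $\Theta_0$, and $B=-1$ otherwise. For an exact draw, the conditional mean of $B$ is $\tanh(S/\tau)$. For a protocol with error $\delta$, Lemma 5 with $M_0=\infty$ therefore gives
$$J:=\mathbb E[\tanh(S/\tau)\sin(\omega S)]\le2\delta+e^{-nI_{\varepsilon+\eta}(\omega)}.$$

We use the classical identity
$$\tanh(s/\tau)=\int_0^\infty W(u)\sin(us)\,du,\qquad W(u)=\frac\tau{\sinh(\pi\tau u/2)}.$$
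With $\psi(u)=\mathbb E\cos(uS)=(1+u^2/\eta^2)^{-n}$, Fubini's theorem yields
$$J=\frac12\int_0^\infty W(u)\big[\psi(\omega-u)-\psi(\omega+u)\big]du.\tag{7}$$
The integrand is nonnegative because $\psi(u)$ decreases in $|u|$. On the interval $[\omega-\eta/(2\sqrt n),\omega]$ we have $\psi(\omega-u)\ge3/4$, $\psi(\omega+u)\le1/2$, and $W(u)\ge W(\omega)$. Thus $J\ge\eta W(\omega)/(16\sqrt n)$. ∎

### C.3. Proof of Proposition 2

Since $c<\kappa_\varepsilon$, there is $\omega$ with $\rho_\varepsilon(\omega)<r:=e^{-\pi c\omega/2}$. By Lemma 2(b), choose $\eta$ so small that both $\rho:=\rho_{\varepsilon+\eta}(\omega)$ and $q_0:=(1+\omega^2/(4\eta^2))^{-1}$ are less than $r$. Then choose $M_0$ so large that $\beta=e^{-\eta M_0}$ and $q=q_0+\beta$ satisfy
$$\max\{\rho+\beta,\ q\}<r(1-\beta).\tag{8}$$

Set $M=M_0+c$, and suppose an exact private protocol exists on the box. Clipping the inputs extends it to a protocol that is private everywhere. The inputs (6) lie in the box when $\max_i|L_i|\le M_0$. Let $J'$ be the expectation defining $J$, restricted to this event. Lemma 5 gives $J'\le(\rho+\beta)^n$.

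Formula (7) holds for $J'$ with $\psi=\varphi^n$, where $\varphi(u)=\mathbb E[\cos(uL_1)\mathbf 1\{|L_1|\le M_0\}]$. The function $\varphi$ is within $\beta$ of $(1+u^2/\eta^2)^{-1}$, and $|\varphi'|\le1/\eta$. In particular, $\varphi\ge-q$ everywhere, and $|\varphi(u)|\le q$ for $|u|\ge\omega/2$.

For $u\le\omega/2$, the bracket in (7) is at most $2unq^{n-1}/\eta$ in absolute value, and $W(u)\le2/(\pi u)$. For $u\ge\omega/2$, the bracket is at least $\max\{\psi(\omega-u),0\}-2q^n$, and $\int_{\omega/2}^\infty W=O(1)$. Keeping the same interval as in C.2, we obtain for large $n$
$$J'\ge\frac\eta{4\sqrt n}\,W(\omega)\Big(1-\beta-\frac1{4n}\Big)^n-O(nq^n).$$
Since $W(\omega)\ge2\tau r^n$, this exceeds $(\rho+\beta)^n$ for large $n$ by (8), a contradiction. ∎

## D. Proofs of the Asymptotic Theorems

### D.1. Proof of Theorem 1

**Necessity.** Fix $0<h<h_\varepsilon$. Choose $\omega$ and $c$ with $h\omega<c<I_\varepsilon(\omega)$. For $x\in\mathbb R^m$ and $v\in\{-1,1\}^m$, put $g(s)=G(x+sv)$. The constants below do not depend on $x$ or $v$.

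Apply Lemma 5 with $x_i^0=x+sv$, $\eta=n^{-1/2}$, and $M_0=\infty$. By Lemma 2(b), for all large $n$ and all $s$,
$$\big|\mathbb E[g(s+S/n)e^{-\mathrm i\omega S}]\big|\le e^{-cn}.$$
Equivalently, $\|g*Q_n\|_\infty\le e^{-cn}$, where $Q_n$ is the integrable kernel with Fourier transform
$$\widehat Q_n(t)=\big(1+(t-n\omega)^2/n\big)^{-n}.$$

Choose a smooth, real, even function $\beta$, supported in $[-\omega,\omega]$, with $\sum_{j\in\mathbb Z}\beta(t-j\omega)=1$. Let $g_j$ be the result of applying the Fourier multiplier $\beta(t-j\omega)$ to $g$.

The functions $\beta(t)(1+t^2/n)^n$ have a common compact support and are bounded in $C^2$. Their inverse Fourier transforms are therefore bounded in $L^1$. Thus $g_n$ is the convolution of $g*Q_n$ with a kernel of bounded $L^1$ norm. Since $g_{-j}=\overline{g_j}$ and $|g|\le1$, we conclude that $\|g_j\|_\infty\le Ce^{-c|j|}$ for all $j$.

A bounded function with spectrum in $[-T,T]$ extends to an entire function whose modulus at $\zeta$ is at most $e^{T|\operatorname{Im}\zeta|}$ times its supremum on the real line (Paley–Wiener and Phragmén–Lindelöf). Hence
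$$|g_j(\zeta)|\le Ce^{-c|j|+(|j|+1)\omega|\operatorname{Im}\zeta|}.$$
So $\sum_jg_j$ converges uniformly on a strip slightly wider than $|\operatorname{Im}\zeta|\le h$. On the real line the sum equals $g$ as a tempered distribution, and therefore pointwise.

It remains to pass from lines to $\mathbb C^m$. For $y\in\mathbb R^m$, put $F(z)=G(z)\exp(-\sum_j(z_j-y_j)^2)$. Compute $\widehat F(t)$ by integrating along lines parallel to $v=\operatorname{sign}(t)$, and shift each line by $-\mathrm ihv$. This gives $|\widehat F(t)|\le Ce^{-h\|t\|_1}$, uniformly in $y$. Fourier inversion extends $F$, and hence $G$, holomorphically to the strip of half-width $h$. Taking $y=\operatorname{Re}z$ shows that $G$ is bounded on every narrower strip. Finally, let $h\uparrow h_\varepsilon$.

**Sufficiency.** Choose $h_\varepsilon<h<H$ such that $G$ is bounded and holomorphic on a strip of half-width greater than $H$. By Lemma 2(b), choose $\varepsilon_2<\varepsilon$ with $h_{\varepsilon_2}\le h$.

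Run Step 1 of Algorithm 1 with $K=1$, $\tau=n$, and $\varepsilon_1=\varepsilon-\varepsilon_2$. This produces $y=\Lambda/n+\xi$, with $\mathbb E|\xi|^2=O(1/n)$. Define
$$g_y(z)=G(y)+\frac{\exp(-\sum_j(z_j-y_j)^2)}{\mathbb Ee^{-|\xi|^2}}\big[G(z)-\mathbb EG(z+\xi)\big].$$
Then $\mathbb Eg_{z+\xi}(z)=G(z)$. Cauchy's estimate bounds the bracket by $O(n^{-1/2})$ on the closed strip of half-width $H$. By (4), for large $n$ and all $y$,
$$\|g_y\|_h\le\sup_{\mathbb R^m}|G|+O(n^{-1/2})\le1.$$
Also $nI_{\varepsilon_2}(s/n)\le hs$ for all $s$. Applying Lemma 3 to $g_y$ with $R=\infty$ realizes $G$, and composition gives $\varepsilon$-DP. ∎

### D.2. Proofs of Theorems 2 and 3

In each upper bound below, $h$ and $\varepsilon_1$ are fixed before $n\to\infty$. The first condition of Theorem 4(a) then holds for large $n$ by the growth assumptions.

**Theorem 2(a).** By Lemma 2(b), choose $h<\pi/2$ and $\varepsilon_2<\varepsilon$ with $h_{\varepsilon_2}\le hc$. For $\tau\ge cn$ we have $nI_{\varepsilon_2}(s/\tau)\le nh_{\varepsilon_2}s/\tau\le hs$ for all $s$. Apply Theorem 4(a) with $R=\infty$.

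**Theorem 2(b).** Choose $\omega$ and $\eta$ with $I_{\varepsilon+\eta}(\omega)>\pi c\omega/2$. For large $n$, the bound in Theorem 4(b) is positive at $\tau=cn$. It is then positive at all smaller temperatures, because $\tau/\sinh(\pi\tau\omega/2)$ decreases in $\tau$.

**Theorem 3(a).** Fix $\gamma\in(0,1)$ and write $v=v_\varepsilon$. By Lemma 2, choose $\varepsilon_2<\varepsilon$ such that $I_{\varepsilon_2}(\omega)\le(1+\gamma)v\omega^2/2$ for small $\omega$. Take
$$h=(1-\gamma)\frac\pi2,\qquad R=\frac{2h\tau^2}{(1+\gamma)vn}.$$
Since $R/\tau\to0$, Theorem 4(a) applies for large $n$ and gives
$$\log\frac1{\delta_n(\tau)}\ge\frac{(1-\gamma)^2}{1+\gamma}\cdot\frac{\pi^2\tau^2}{2vn}.$$

For the converse, take $\omega=(1+\gamma)\pi\tau/(vn)$. Then $\omega\to0$ and $\omega\sqrt n\to\infty$. For a small fixed $\eta$ and large $n$, Lemma 2 gives $nI_{\varepsilon+\eta}(\omega)\ge\pi\tau\omega/2$. Theorem 4(b) yields
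$$2\delta_n(\tau)\ge\Big(\frac{\eta\tau}{8\sqrt n}-1\Big)\exp\Big(-(1+\gamma)\frac{\pi^2\tau^2}{2vn}\Big).$$
The prefactor tends to infinity. Let $\gamma\to0$.

**Theorem 3(b).** Let $0<c'<c$. We have $I_\varepsilon(\omega)\le\pi c'\omega/2$ on $(0,\omega_{c'}]$. For $h$ close to $\pi/2$ and $\varepsilon_2$ close to $\varepsilon$, Lemma 2(b) gives $I_{\varepsilon_2}(\omega)\le hc\omega$ on this interval. Theorem 4(a) with $R=cn\omega_{c'}$ shows that the lower limit of the exponent is at least $hc\omega_{c'}$. Let $h\uparrow\pi/2$ and $c'\uparrow c$, using continuity at $c$.

Conversely, take any $\omega$ with $I_\varepsilon(\omega)>\pi c\omega/2$. Theorem 4(b), with a small fixed $\eta$, shows that the upper limit is at most $\pi c\omega/2$. Taking the infimum over such $\omega$ completes the proof. ∎
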